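# Set-Based Confidence in High Dimensions: When One Trusting Pair Creates Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-based confidence opinion dynamics (SCOD) replace the confidence ball of the Hegselmann–Krause (HK) model by a general set. One motivation is that distances between random points concentrate in high dimensions. This paper asks what that concentration does to the dynamics, and whether non-convex confidence sets avoid its effect.

The effect is an *all-or-nothing law*: whatever radius is fixed in advance, with high probability either nobody moves or the whole group reaches consensus, even if only two agents initially trust each other. For Euclidean balls and $n$ independent uniform opinions on the sphere in $\mathbb R^d$, $d\to\infty$, we prove that the law holds if and only if $n=o\big(d^{-1/26}(13/12)^{d/2}\big)$. Consensus then takes at most five steps. For independent uniform opinions in a cube, the law holds for every $\ell_p$ distance with $0<p<\infty$ once $d\ge C_p\ln n$, so the non-convex balls with $p<1$ do not avoid it. The cross-shaped set, which requires closeness on just one topic, avoids it on the cube for all $d$ and all $n\ge3$.

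## I. Introduction

In the HK model [1], each agent repeatedly averages the opinions within a given distance of their own. Zabarianska and Proskurnikov [2] replaced this distance test by membership of the opinion difference in a *confidence set* $\mathcal O$. Part of their motivation is distance concentration: random points in many dimensions are nearly equidistant [3], and $\ell_p$ distances with $p<1$ discriminate between them better than norms do [4]. The results of [2], like the later work on non-Euclidean confidence [5], concern convergence and oscillations. They do not say how concentration affects the outcome.

The probability of consensus from random opinions has its own literature. Consensus thresholds have been estimated numerically for scalar opinions [6] and in low dimensions [7], [8]. Rigorous work includes bounds on the probability of consensus [9], [10] and results for scalar opinions [11]–[13]. For scalar opinions, consensus requires a connected initial confidence graph; see, e.g., [11]. We know of no earlier result that locates the consensus threshold as the dimension grows.

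Two static facts about high-dimensional data are close to our subject. Points near the mean of a sample are *hubs*, that is, near neighbors of unusually many other points [14]. Also, the limit law of the smallest angle among random points on a sphere is known [15]. We build on the first idea: averaging two opinions creates a hub, and the hub can start a cascade.

#### Objectives

We ask how many pairs of agents must initially trust each other for a high-dimensional group to reach consensus, and how the answer depends on the shape of $\mathcal O$. Throughout, initial opinions are independent and no agent is stubborn.

#### Contributions

*(i)* For Euclidean balls and uniform opinions on the sphere, as $d\to\infty$, the all-or-nothing law holds exactly when $n=o\big(d^{-1/26}(13/12)^{d/2}\big)$. In this range the consensus threshold is the radius at which the *first edge* appears. For $n\to\infty$ we obtain the probability of consensus up to $o(1)$, uniformly in the radius.

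*(ii)* The law holds for all $\ell_p$ balls, $0<p<\infty$, with uniform opinions in the cube and $d\ge C_p\ln n$. The order $\ln n$ is optimal. With Gaussian opinions, it holds for every norm whose distances concentrate strongly enough.

*(iii)* For the cross-shaped set of [2] and uniform opinions in the cube, the law fails for all $d$ and all $n\ge3$.

#### Structure of the paper

Section II defines the model and gives two examples. The results are stated in Section III and proved in Section IV. Section V lists open problems.

## II. The Model Definition and Examples

**1) Opinions.** Agent $i\in\mathcal V=\{1,\dots,n\}$, $n\ge2$, has opinion $\xi^i(t)\in\mathbb R^d$ at time $t=0,1,\dots$ We write $x_i=\xi^i(0)$. The Euclidean norm is $\|\cdot\|$, and $|J|$ is the size of a set $J$.

**2) Confidence graph.** Fix a Borel set $\mathcal O=-\mathcal O$ containing $0$. Agents $i$ and $j$ *trust* each other at time $t$ if $\xi^j(t)-\xi^i(t)\in\mathcal O$. Let $\mathcal N_i(t)\ni i$ be the set of agents trusted by $i$. An *edge* is a pair of distinct agents who trust each other at time $0$.

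**3) Update rule.** The SCOD is
$$\xi^i(t+1)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}\xi^j(t).\tag{1}$$

**4) Outcomes.** The system is *frozen* if it has no edge. It reaches *consensus* if all opinions have the same limit. It ends in *partial agreement* if it has an edge but does not reach consensus. For independent, identically distributed $x_i$, put
$$\pi=\mathbb P(x_1-x_2\in\mathcal O),\qquad \lambda=\binom n2\pi .$$
Thus $\lambda$ is the expected number of edges.

**Definition 1.** For a family of confidence sets $(\mathcal O_R)_{R>0}$, let
$$\Pi=\sup_{R>0}\ \mathbb P(\text{partial agreement with }\mathcal O=\mathcal O_R).$$
The *all-or-nothing law* holds along a sequence $n=n(d)$ if $\Pi\to0$ as $d\to\infty$.

### A. The Confidence Sets

We consider norm balls and two families discussed in [2]:
$$\mathcal O_{p,R}=\Big\{\xi:\sum_k|\xi_k|^p\le R^p\Big\},\qquad \mathcal O^{+}_R=\Big\{\xi:\min_k|\xi_k|\le R\Big\}.$$
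The second is the *cross*, which also corresponds to the inclusivist interaction of [16]. For all these sets, the dynamics terminate in finitely many steps [2, Theorem 1].

### B. Two Examples

**Example 1 (one pair decides).** Let $x_1,\dots,x_n$, $n\geq3$, be unit vectors, pairwise orthogonal except that $\langle x_1,x_2\rangle=c\in(0,1/5]$. Take the Euclidean ball with $R^2=2-2c$, so that $\{1,2\}$ is the only edge.

At time $1$, both its members hold $m=(x_1+x_2)/2$. Everybody trusts them, because $1+(1+c)/2\le R^2$. At time $2$, they hold the initial mean $\bar x$, every other agent $j$ holds $(x_j+2m)/3$, and all agents trust each other. At time $3$, the common opinion is
$$\Big(\frac23-\frac2n\Big)m+\Big(\frac13+\frac2n\Big)\bar x .$$
In a large group, two agents thus determine about two thirds of the consensus.

**Example 2 (no hub).** Let $n=3$, let the $x_i$ be independent and uniform on $\{-1,1\}^d$, and take $\mathcal O_{p,R}$ with $p<1$ and $R^p=2^{p-1}d$. By the central limit theorem, there is exactly one edge with probability tending to $3/8$.

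The $p$-th power distance from any midpoint to the third agent is asymptotic to $(2^{p-2}+1/2)d>R^p$. Hence a single edge leads to partial agreement with high probability. Distance concentration alone does not imply the law.

## III. The SCOD with Random High-Dimensional Opinions

We use two initial distributions. The second extends the one in the numerical example of [2].

**Assumption 1 (Sphere).** The $x_i$ are independent and uniform on the unit sphere of $\mathbb R^d$.

**Assumption 2 (Cube).** The $x_i$ are independent and uniform on $[-1,1]^d$.

### Main Result: The Exact Range of the Law

**Theorem 1.** Let Assumption 1 hold, let the confidence sets be Euclidean balls, and let $d\to\infty$ with $n=n(d)$. Put
$$n_*=d^{-1/26}\,(13/12)^{d/2}.$$

(A) If $n/n_*\to0$, then with probability $1-o(1)$, uniformly in $R$, the system is either frozen or in consensus at time $5$. If also $n\to\infty$, then, uniformly in $R$,
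$$\mathbb P(\text{consensus})=1-e^{-\lambda}+o(1).$$

(B) If $\liminf n/n_*>0$, then $\liminf\Pi>0$. If $n/n_*\to\infty$, then $\Pi\to1$.

In particular, the all-or-nothing law holds if and only if $n/n_*\to0$.

### A. Other Confidence Sets

**Theorem 2.** Let $0<p<\infty$. There is a constant $C_p$ such that, under Assumption 2, the sets $\mathcal O_{p,R}$ have properties (A) and (B).

(A) If $d\ge C_p\ln n$, then with probability at least $1-e^{-d/C_p}$, for all $R$ simultaneously, the system is either frozen or in consensus at time $3$.

(B) If $n>2^d$, then $\Pi\ge1/28$.

(C) Let instead the $x_i$ be independent standard Gaussian vectors, and let the confidence sets be the balls of any norm $\|\cdot\|_*$. Then the event in (A) has probability at least $1-n^3e^{-\kappa/392}$, where
$$\kappa=\Big(\mathbb E\|x_1\|_*\Big/\max_{\|v\|=1}\|v\|_*\Big)^2 .$$

The number $\kappa$ is the usual Dvoretzky dimension of the norm.

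**Theorem 3.** Let Assumption 2 hold and let the confidence sets be the crosses $\mathcal O_R^+$. For all $d\ge1$ and $n\ge3$, one has $\Pi\ge1/28$. Moreover, for each $R$, with probability at least $1-16\lambda^2/n$ the edges are disjoint and the dynamics stop at time $1$.

### B. Discussion

The constant $13/12$ has a simple origin. If $n^{-2/d}\to s^2$, the closest pair has inner product about $\sqrt{1-s^4}$. The opinion best aligned with its midpoint has cosine about $\sqrt{1-s^2}$ with that midpoint. The distance from this opinion to the midpoint equals the distance within the pair when $s^2=12/13$.

This calculation only indicates when a third agent joins. The main work in Theorem 1 is to show that the cascade then reaches every one of exponentially many agents. We must also treat all larger radii, since consensus need not be monotone in $R$; compare [12].

Theorem 1 is asymptotic, and its proof gives no useful bound for moderate $d$. Example 2 shows that Assumption 2 cannot be replaced by an arbitrary product distribution in Theorem 2.

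## IV. Technical Proofs

We use standard concentration inequalities as presented in [17]. The first two lemmas hold for any symmetric confidence set containing $0$. The coordinate vectors of $\mathbb R^n$ are denoted by $e_i$.

**Lemma 1.** Suppose that $\sum_j(w_j-v_j)x_j\in\mathcal O$ for all probability vectors $v,w$ with $\max_jw_j\le1/2$. Then the system is either frozen or in consensus at time $3$. For convex $\mathcal O$, it suffices that $(x_i+x_j)/2-x_k\in\mathcal O$ for all $i\ne j$ and all $k$.

*Proof.* Use (1) to write each opinion as a convex combination of the $x_j$. At time $1$, an agent belonging to an edge has all weights at most $1/2$, and so is trusted by everybody. Any other agent $i$ has weight vector $e_i$, and nobody else gives weight to $x_i$.

Consequently, an average of two or more of these weight vectors has all entries at most $1/2$. If an edge exists, all agents therefore trust each other at time $2$.

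The last assertion holds because the admissible $w$ are convex combinations of the vectors $(e_i+e_j)/2$, $i\neq j$. ∎

**Lemma 2.** Let $n\ge3$, and let the $x_i$ be independent and identically distributed in a set $X$. Suppose that $\mathbb P(x_1-y\in\mathcal O)\le q$ whenever $y=(x+x')/2$ with $x,x'\in X$ and $x-x'\in\mathcal O$, including $x=x'$. Then
$$\mathbb P(\text{partial agreement})\ge\lambda(1-\lambda-3nq).$$

*Proof.* Condition on $x_1,x_2$ forming an edge. Another agent trusts $x_1$, $x_2$ or their midpoint with probability at most $3nq$. Two other agents form an edge with probability at most $\lambda$. If neither happens, $\{1,2\}$ is the only edge and the dynamics stop with $n-1$ clusters. Sum these disjoint events over all pairs. ∎

The next lemma bounds how strongly a set of vectors can align with one direction.

**Lemma 3.** Let $x_1,\dots,x_k$ be unit vectors, and let $b_0=0.28$. Suppose that the Gram matrix $G_S$ of each subset $S$ satisfies $\det G_S\ge(1-b_0^2)^{|S|}$. Then every unit vector $h$ satisfies
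$$\sum_i\big(|\langle h,x_i\rangle|-b_0\big)_+^2\le0.81^2 .$$

*Proof.* The left side is continuously differentiable in $h$. Let $h$ maximize it on the sphere, with value $N>0$. Let $S$ index the nonzero terms. Changing signs of the $x_i$ preserves the determinants, so assume that $u_i=\langle h,x_i\rangle-b_0>0$ on $S$. Put $U=\sum_Su_i$ and $A=1-b_0^2=0.9216$.

The Lagrange condition is $\sum_Su_ix_i=rh$, and the inner product with $h$ gives $r=N+b_0U$. Thus the vectors $x_i-b_0h$, $i\in S$, are obtained from the $x_i$ by the matrix $I-(b_0/r)\mathbf 1u^\top$. Its determinant is $N/r$. Since $\|x_i-b_0h\|^2=A-2b_0u_i$, Hadamard's inequality gives
$$(N/r)^2A^{|S|}\le\prod_{i\in S}(A-2b_0u_i).$$
Take logarithms and use $-\ln(1-z)\ge z+z^2/2$. With $\nu=N/A$ and $y=b_0U/N>0$, this yields
$$\ln(1+y)-\nu y\ge\nu b_0^2/A .$$
If $\nu\ge0.71$, the left side is at most $0.71-1-\ln0.71<0.053$, while the right side exceeds $0.06$. Hence $N<0.71A<0.81^2$. ∎

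### A. Proof of Theorem 2

**Part (A).** Let $X_1,X_2,\dots$ be independent and uniform on $[-1,1]$. Proschan's theorem [18] applies to independent copies of a variable with a symmetric log-concave density. It states that if a nonnegative vector $a$ is majorized by a nonnegative vector $a'$, then $|\sum a_jX_j|$ is stochastically smaller than $|\sum a'_jX_j|$. In particular,
$$m_1:=\mathbb E\big|X_1+\tfrac12(X_2+X_3)\big|^p<m_0:=\mathbb E|X_1+X_2|^p .$$
The inequality is strict because the two ordered laws have different second moments.

Let $u=w-v$, with $v,w$ as in Lemma 1. The largest $|u_j|$ is at most $1$, the two largest sum to at most $3/2$, and $\|u\|_1\le2$. Append four entries $(2-\|u\|_1)/4$ to $(|u_j|)$. The resulting vector is majorized by $(1,\frac12,\frac12,0,\dots)$. Adding an independent term to a symmetric unimodal variable stochastically increases its absolute value. Therefore $\mathbb E|\sum u_jX_j|^p\le m_1$.

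Let $Z_k\in[-1,1]^n$ list the initial opinions on topic $k$, and put
$$F(u)=\frac1d\sum_{k=1}^d|\langle u,Z_k\rangle|^p,\qquad \eta=\frac{m_0-m_1}8 .$$
On $[-2,2]$, approximate $|z|^p$ within $\eta$ by an $H$-Lipschitz function $f$ with $f(0)=0$, where $H$ depends only on $p$. Define $F_f$ as $F$, with $f$ in place of $|\cdot|^p$. Symmetrization and the contraction principle give, with independent random signs $\epsilon_k$,
$$\mathbb E\sup_{\|u\|_1\le2}|F_f(u)-\mathbb EF_f(u)|\le\frac{8H}d\,\mathbb E\Big\|\sum_k\epsilon_kZ_k\Big\|_\infty\le8H\sqrt{\frac{2\ln(2n)}d}.$$
For large $C_p$, this is at most $\eta$. By the bounded differences inequality, the supremum is at most $2\eta$ with probability at least $1-e^{-d/C_p}$, after enlarging $C_p$.

On this event, $|F-\mathbb EF|\le4\eta$ whenever $\|u\|_1\le2$. Hence
$$F(w-v)\le\tfrac12(m_0+m_1)\le F(e_i-e_j)\qquad(i\ne j).$$
Lemma 1 thus applies for every $R$ at which an edge exists.

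**Part (B).** For each real $y$, $|X_1-y|$ is stochastically larger than $|X_1|$. So Lemma 2 applies with $q=\mathbb P(x_1\in\mathcal O)$. The density of $x_1-x_2$ is at least $4^{-d}$ on the cube, whence $q\le2^d\pi$ and $3nq\le6\lambda$. By continuity, choose $R$ with $\lambda=1/14$. Then $\lambda(1-7\lambda)=1/28$.

**Part (C).** By Gaussian concentration, each of the events
$$\|x_1\|_*>\tfrac{15}{14}\mathbb E\|x_1\|_*,\qquad \|x_1\|_*<\tfrac{13}{14}\mathbb E\|x_1\|_*$$
has probability at most $e^{-\kappa/392}$. For $i\neq j$, the vector $x_i-x_j$ has the law of $\sqrt2\,x_1$. The vector $(x_i+x_j)/2-x_k$ has the law of $\sqrt{3/2}\,x_1$ or $\sqrt{1/2}\,x_1$. Since $15\sqrt{3/2}<13\sqrt2$, a union bound and Lemma 1 finish the proof. ∎

### B. Proof of Theorem 3

For $R\le2$, one has $1-\pi=(1-R/2)^{2d}\le e^{-Rd}$. Hence $\pi\le1/2$ implies $Rd\le2\pi\le1$. In that case, any fixed point is trusted by $x_1$ with probability at most $Rd\le2\pi$. Lemma 2 with $q=2\pi$ and $\lambda=1/14$ gives $\Pi\ge1/28$, because $3nq=12\lambda/(n-1)\le6\lambda$.

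For the second assertion, we may assume $\lambda^2\le n/16$, so that $\pi\le1/n$. The expected number of ways in which a third agent trusts an endpoint or the midpoint of an edge is at most $6(n-2)\pi\lambda\le12\lambda^2/n$.

Given that a pair is an edge, coordinate $k$ of its midpoint has density at most $1$. To see this, condition on the other coordinates. If they already produce the edge, the density is triangular on $[-1,1]$. Otherwise, condition also on the difference $z$ in coordinate $k$, where $|z|\le R\le1$. The midpoint coordinate is then uniform on an interval of length $2-|z|\ge1$.

Thus the midpoints of two disjoint edges trust each other with conditional probability at most $2Rd\le4\pi$. The expected number of such pairs of edges is at most $2\pi\lambda^2\le2\lambda^2/n$. If none of these configurations occurs, the edges are disjoint and the dynamics stop at time $1$. ∎

### C. Proof of Theorem 1(B)

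Put $c=1-R^2/2$, so that edges are the pairs with $\langle x_i,x_j\rangle\ge c$. The *cap of level $a$* around a unit vector $h$ consists of the unit vectors $x$ with $\langle h,x\rangle\ge a$. Denote its probability by $\sigma(a)$.

The density of $\langle h,x_1\rangle$ is of order $\sqrt d\,(1-z^2)^{(d-3)/2}$. Comparing its integral with that of $z(1-z^2)^{(d-3)/2}$ gives
$$\sigma(a)\asymp d^{-1/2}(1-a^2)^{(d-1)/2},\tag{2}$$
uniformly for $a<1$ bounded below by a positive constant.

Write $\lambda(c)=\binom n2\sigma(c)$. By rotation invariance, the edge indicators are pairwise independent. The number of edges therefore has variance at most $\lambda(c)$.

An opinion $\rho h$ with $\rho>0$ trusts, on the sphere, exactly the cap of level $(\rho^2+2c-1)/(2\rho)$ around $h$. The midpoint of an edge has $\rho^2\ge(1+c)/2$, and the level increases with $\rho$ in this range. Its smallest value is $\alpha(c)$, where
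$$\alpha(c)=\frac{5c-1}{\sqrt{8(1+c)}},\qquad 1-\alpha(c)^2=\frac{(1-c)(7+25c)}{8(1+c)}.$$
Define
$$\mu(c)=n\,\sigma(\alpha(c)),\qquad g(c)=\frac{1-\alpha(c)^2}{(1-c^2)^{14/15}} .$$
Differentiation gives
$$\frac{g'(c)}{g(c)}=\frac{(13c-5)(25c-33)}{15(7+25c)(1-c^2)} .$$
Thus the maximum of $g$ on $[1/4,1)$ is $g(5/13)=(13/12)^{13/15}$. By (2), uniformly on this interval,
$$\mu(c)\asymp\lambda(c)^{14/15}\Big(\frac{n_*}n\Big)^{13/15}\Big(\frac{g(c)}{g(5/13)}\Big)^{(d-1)/2}.\tag{3}$$

Suppose that $\liminf n/n_*>0$. Since $0.37<5/13$, we have $\lambda(0.37)\to\infty$. So for any fixed $\lambda_0>0$ and large $d$, we can choose $c\ge0.37$ with $\lambda(c)=\lambda_0$. Lemma 2 applies with $nq=\mu(c)=O(\lambda_0^{14/15})$. A small $\lambda_0$ gives $\Pi\ge\lambda_0/2$.

If $n/n_*\to\infty$, then $\mu(c)\to0$ for each fixed $\lambda_0$. With probability at least $1-3\lambda_0\mu(c)$, no third agent trusts an endpoint or the midpoint of any edge.

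Given that two disjoint pairs are edges, their midpoints have independent uniform directions. With probability at least $1-\lambda_0^2\sigma(0.05)$, all such pairs of directions have inner product at most $0.05$. The squared distances between these midpoints are then at least $0.95(1+c)>2-2c$, and the dynamics stop at time $1$ without consensus.

An edge exists with probability at least $1-1/\lambda_0$. Hence $\liminf\Pi\ge1-1/\lambda_0$ for every $\lambda_0$. ∎

### D. Proof of Theorem 1(A)

We write w.h.p. for "with probability tending to one". It suffices to prove the first assertion for an arbitrary sequence of radii $R\le2$. Passing to a subsequence, assume that
$$c\to\bar c,\qquad n^{-2/d}\to s^2\in[12/13,1].$$
If $\lambda\to0$, the system is frozen w.h.p. We may therefore also assume that $\lambda$ is bounded away from zero. Put
$$b=\sqrt{1-s^2}\le1/\sqrt{13},\qquad \beta=\sqrt{1-s^4}\le5/13 .$$
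By (2), $\bar c\le\beta$. In particular, $\lim R^2\ge16/13$. Call an agent a *mover* if it belongs to an edge, and write $y_i=\xi^i(1)$.

#### Step 1 – The Initial Sample

For fixed $k$ and $\eta\in(0,s^2)$, w.h.p.
$$\det G_S\ge(s^2-\eta)^k\quad\text{for all }S\subseteq\mathcal V\text{ with }|S|=k.\tag{4}$$
Indeed, by Gram–Schmidt, $\det G_S$ is a product of independent $\mathrm{Beta}(\frac{d-i}2,\frac i2)$ variables, $1\le i<k$. The moment of order $-(d-k)/2$ of the $i$-th variable is
$$\frac{\Gamma(\frac{k-i}2)\,\Gamma(\frac d2)}{\Gamma(\frac k2)\,\Gamma(\frac{d-i}2)}=O(d^{i/2}).$$
By Markov's inequality, (4) fails with probability at most $n^kd^{O(1)}(s^2-\eta)^{k(d-k)/2}\to0$.

Taking $k=2$ shows that $|\langle x_i,x_j\rangle|\le\beta+o(1)$ for all $i\ne j$. Hence every mover satisfies
$$\|y_i\|^2\le(1+\beta)/2+o(1).\tag{5}$$
If $s=1$, then $R^2\ge2-o(1)$ and $\|(x_i+x_j)/2-x_k\|^2\le3/2+o(1)$, so Lemma 1 applies. From now on $s<1$, and $n$ grows exponentially.

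Let $M(a)$ be the largest number of initial opinions in a cap of level $a$.

**Lemma 4.** For each fixed $a\in(0,1)$, there are constants $\delta,K>0$ such that w.h.p.:

(a) $M(a)\le ne^{-\delta d}$.

(b) If $a<b$, every cap of level $a$ contains at least $e^{\delta d}$ initial opinions.

(c) If $a>b$, then $M(a)\le K$.

(d) If $\bar c>b$ and $(1-a^2)(1-\bar c^2)<s^4$, every cap of level $a$ contains the initial opinions of at most $K$ movers.

*Proof.* For (a) and (b), take an $\eta$-net of the sphere with $e^{O(d)}$ points, where $\eta$ is small and fixed. Every cap of level $a$ lies between the caps of levels $a\pm\eta$ around a net point. Their counts are binomial, with means given by (2). For small $\delta$, Chernoff's bounds make each failure probability doubly exponentially small in $d$. A union bound proves both claims.

For (c), suppose that $k$ opinions lie in a cap of level $a$ around $h$. Contract the direction $h$ by the factor $k^{-1/2}$. This multiplies their Gram determinant by at least $1/k$, so Hadamard's inequality gives
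$$\det G_S\le k(1-a^2+1/k)^k.\tag{6}$$
If $a>b$, this contradicts (4) for a large fixed $k$.

In (d), the initial degrees are bounded by (c). Among sufficiently many movers in a cap, we can therefore select $k$ with disjoint sets $\mathcal N_i(0)$. Add one other neighbor of each. Every addition multiplies the Gram determinant by at most $1-c^2$. By (6), the resulting $2k$ vectors have Gram determinant at most $k(1-a^2+1/k)^k(1-c^2)^k$. For large $k$, this contradicts (4). ∎

Let $D=(n-1)\sigma(c)$ be the mean initial degree. By Chernoff's bounds, w.h.p. all degrees lie in $[D/2,2D]$ if $D\ge d^2$, and all are at most $6d^2$ otherwise. Thus
$$L:=\frac{\max_i|\mathcal N_i(0)|}{\min_i|\mathcal N_i(0)|}\le7d^2 .$$
The column sums of the first averaging matrix are at most $L$. By convexity, for all unit $h$ and $a\in(0,1)$,
$$\sum_i(\langle h,y_i\rangle-a)_+\le L\sum_j(\langle h,x_j\rangle-a)_+\le LM(a).\tag{7}$$
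Taking $h$ in the direction of $\xi^i(2)$, we obtain
$$\|\xi^i(2)\|\le a+\frac{LM(a)}{|\mathcal N_i(1)|}.\tag{8}$$

#### Step 2 – A Criterion for Trust

Put $\theta=0.281>b$. Since $s^2\ge12/13>0.9216$, inequality (4) allows us to apply Lemma 3 to every set of $10^6$ initial opinions.

For a unit vector $h$, apply it to those with the largest $|\langle h,x_j\rangle|$. All the remaining values are then below $0.28+0.81/1000<\theta$. So $\sum_{j\in\mathcal V}(|\langle h,x_j\rangle|-\theta)_+^2\le0.81^2$. By Cauchy–Schwarz,
$$\Big\|\sum_ju_jx_j\Big\|\le\theta\|u\|_1+0.81\|u\|\qquad\text{for all }u\in\mathbb R^n.\tag{9}$$

Call agent $i$ *central* at time $t\ge2$ if $\|\xi^i(t)\|\le\theta$. Define nonnegative weight vectors $w^i(t)\in\mathbb R^n$ as follows. Start from $w^i(0)=e_i$ and average over the same neighbors as in (1), but reset $w^i(t)$ to zero whenever $i$ is central. By induction,
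$$\Big\|\xi^i(t)-\sum_jw^i_j(t)x_j\Big\|\le\theta\big(1-\|w^i(t)\|_1\big).$$
Together with (9), this gives
$$\|\xi^i(t)-\xi^j(t)\|\le2\theta+0.81\sqrt{\|w^i(t)\|^2+\|w^j(t)\|^2}.$$

Set $\gamma=1/2$ if $\bar c\le0.35$, and $\gamma=\sqrt2/3$ otherwise. In the first case, $2\theta+0.81\sqrt2\,\gamma<1.135$ and $\lim R\ge\sqrt{1.3}>1.14$. In the second, $2\theta+0.81\sqrt2\,\gamma=1.102$ and $\lim R\ge4/\sqrt{13}>1.109$. Hence, for large $d$,
$$\|w^i(t)\|^2+\|w^j(t)\|^2\le2\gamma^2\quad\Longrightarrow\quad j\in\mathcal N_i(t).\tag{10}$$

If $\bar c>0.35$, then w.h.p. *the edges are disjoint*. Indeed, two edges with a common agent give three vectors with Gram determinant at most $(1-0.35^2)^2<0.771$. This contradicts (4), since $s^6>0.786$.

#### Step 3 – From Central Agents to Consensus

Call an agent *idle* at time $t$ if it trusted nobody else at times $0,\dots,t-1$, and *active* otherwise. An idle agent $i$ has weight vector $e_i$, which is orthogonal to all other weight vectors. At times $t\ge1$, distinct idle agents do not trust each other.

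The next lemma is deterministic, given the conclusions of Step 2.

**Lemma 5.** Suppose that an edge exists and that all movers are central at time $2$.

(a) At time $2$, every active agent trusts all movers.

(b) If at some time $T\in\{2,3\}$ every agent trusts two central agents, then consensus holds at time $T+2$.

*Proof.* Consider the property
$$\Big\|\sum_{j\in J}w^j(t)\Big\|\le\gamma(|J|+1)\quad\text{for every set }J\text{ of agents active at time }t.\tag{$P_t$}$$

We first check $(P_1)$. Write $\mathcal N_i=\mathcal N_i(0)$. For movers $i,j$,
$$\langle w^i(1),w^j(1)\rangle=\frac{|\mathcal N_i\cap\mathcal N_j|}{|\mathcal N_i||\mathcal N_j|}\le\frac1{|\mathcal N_i|}.$$
If $j\notin\mathcal N_i$, this is at most $(m-1)/m^2\le1/4$, where $m=\min(|\mathcal N_i|,|\mathcal N_j|)$. The sum over $j\in J$ is therefore at most
$$|J|/4+(1-|\mathcal N_i|/4)_+\le|J|/4+1/2 .$$
Summing over $i\in J$ proves $(P_1)$ for $\gamma=1/2$.

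For disjoint edges, the squared norm in $(P_1)$ is at most $|J|$. This is at most $\frac29(|J|+1)^2$ when $|J|\ge2$. For $|J|=1$, the squared norm is $1/2<8/9$. This proves $(P_1)$ for $\gamma=\sqrt2/3$.

Next, $(P_t)$ has two consequences.

*(I) An agent $i$ who trusts two central agents at time $t$ has $\|w^i(t+1)\|\le\gamma$.* Let its remaining neighbors be $k$ active and $l$ idle agents. The sum of its neighbors' weight vectors has squared norm at most
$$\gamma^2(k+1)^2+l\le\gamma^2(k+l+2)^2 .$$
Here we used $(k+l+2)^2-(k+1)^2\ge6l$ and $6\gamma^2\ge1$.

*(II) If all agents active at time $t\ge1$ have $\|w^i(t+1)\|\le\gamma$, then $(P_{t+1})$ holds.* Consider an agent $i$ who becomes active at time $t+1$. Its weight vector is zero or
$$\frac{e_i+\sum_{j\in J_i}w^j(t)}{|J_i|+1},\tag{11}$$
where $J_i$ is a nonempty set of agents active at time $t$. By orthogonality and $(P_t)$, a sum of $l$ such vectors has squared norm at most $l/4+\gamma^2l^2\le\gamma^2(l+1)^2$. The previously active agents are added by the triangle inequality.

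Movers have zero weight vectors at time $2$, so (II) gives $(P_2)$. For $t=1$, the vector (11) has squared norm at most $3/8$ if $|J_i|=1$, and at most $1/9+\gamma^2$ otherwise. Both bounds are at most $2\gamma^2$, so (10) proves (a).

There are at least two movers. Hence (a), (I) and (II) give $(P_3)$. Under the hypothesis of (b), consequence (I) shows that all weight vectors at time $T+1$ have norm at most $\gamma$. By (10), all agents then trust each other. ∎

It remains to verify the hypotheses of Lemma 5, w.h.p., whenever an edge exists. There are three cases.

#### Case I: Many Movers, $\bar c\le b$

By (2), $D\ge e^{-o(d)}$, so $\lambda=nD/2\to\infty$. By Chebyshev's inequality, w.h.p. there are at least $nD/4$ edges. The degrees are at most $\max(2D,6d^2)$. Hence there are at least $ne^{-o(d)}$ movers.

By (5), each mover has $\|y_i\|^2<0.7$. Fix a mover $i$. By (7), at most $100LM(0.01)$ agents $j$ satisfy $\langle y_i,y_j\rangle<-0.02$. By Lemma 4(a), this is an exponentially small fraction of $n$. Every other mover $j$ satisfies
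$$\|y_i-y_j\|^2\le1.44<2-2/\sqrt{13}\le\lim R^2 .$$

Thus $|\mathcal N_i(1)|\ge ne^{-o(d)}$ for all movers $i$. Inequality (8) with $a=0.01$ gives $\|\xi^i(2)\|\le0.02$. All opinions lie in the unit ball and $R>1.1$. So at time $2$ the movers are central and trusted by everybody. Lemma 5 applies with $T=2$.

#### Case II: Few Movers, $b<\bar c<5/13$

Let $\rho_0=\sqrt{(1+\beta)/2}$. Since $\beta^2=2b^2-b^4$, we have $2\rho_0b=\beta+b^2$. Therefore
$$1+\rho_0^2-2\rho_0b=\frac{1-\beta}2+\sqrt{1-\beta^2}\le2-2\beta\le2-2\bar c .$$
The first inequality is equivalent to $\beta\le5/13$. Since $\bar c<5/13$, at least one of the two inequalities is strict.

By convexity in $\rho$, we can fix $a<b$ so close to $b$ that
$$\max_{0\le\rho\le\rho_0}(1+\rho^2-2\rho a)<2-2\bar c,\qquad(1-a^2)(1-\bar c^2)<s^4 .$$
By (5), at time $1$ each mover trusts an entire cap of level $a$. By Lemma 4(b) and (d), this cap contains at least $e^{\delta d}-K$ agents who have not moved.

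Fix $b'\in(b,\theta)$ with $1+3b'^2<2-2\bar c$. This is possible because $1+3b^2\le16/13$. By (8) and Lemma 4(c), all movers satisfy $\|\xi^i(2)\|\le b'$, so they are central. By Lemma 5(a), all active agents trust them at time $2$.

To treat the idle agents, for each $z\in\mathcal V$ run the dynamics without $z$. Let $h^z_1,h^z_2$ be the opinions at time $2$ of the two lowest-numbered movers in that run. Set both vectors to zero if there are no movers or if either norm exceeds $b'$. These vectors are independent of $x_z$. Hence
$$\mathbb P\big(\langle h^z_l,x_z\rangle<-b'^2\text{ for some }z,l\big)\le2n\sigma(b')\to0 .$$

If $z$ is idle at time $2$, removing it changes neither the set of movers nor the other trajectories up to that time. So $h_1^z,h_2^z$ are the opinions of two central agents in the original system, and
$$\|x_z-h^z_l\|^2\le1+3b'^2<R^2 .$$
Lemma 5 applies with $T=2$.

#### Case III: The Critical Window, $\bar c=5/13$

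Here $s^2=12/13$ and $b=\alpha(5/13)=1/\sqrt{13}$. The edges are disjoint, so $L\le2$. Put $\omega=n_*/n$. Then $\omega\to\infty$ and $\omega=e^{o(d)}$.

Define $c_1$ by $\lambda(c_1)=\omega^{-1/2}$. By (2), $c_1\to5/13$. Since $\lambda(c_1)\to0$, w.h.p. every edge has inner product in $[c,c_1]$.

For $z\in[c,c_1]$, put $\Lambda=\omega^2\lambda(z)\asymp n_*^2\sigma(z)$. Uniformly in $z$, we have $\Lambda\to\infty$ and $\ln\Lambda=o(d)$. Formula (2) also gives $d\,|z-5/13|=O(\ln\Lambda+\ln d)$, and hence
$$d\,(z-5/13)^2=o(\ln\Lambda).$$
Since $g'(5/13)=0$, the last factor in (3), evaluated at $z$, is $\Lambda^{-o(1)}$. For large $d$, it follows that
$$\mu(z)\ge\omega^{-1}\Lambda^{9/10}=\omega^{4/5}\lambda(z)^{9/10}\ge\omega^{7/20}.\tag{12}$$

Condition on a pair with inner product $z\in[c,c_1]$. Since $R^2\ge2-2z$, its midpoint trusts the cap of level $\alpha(z)$ around its own direction. By Chernoff's bound, this cap contains fewer than $\mu(z)/4$ other initial opinions with probability at most $e^{-\mu(z)/16}$.

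The variable $\lambda(\langle x_1,x_2\rangle)$ is uniform on $[0,\binom n2]$. So by (12), the expected number of pairs with such a deficient cap is at most
$$\int_0^\infty\exp\big(-\omega^{4/5}v^{9/10}/16\big)\,dv\longrightarrow0 .$$

The levels $\alpha(z)$ tend uniformly to $b$. By Lemma 4(d), each of these caps contains a bounded number of movers. Thus $|\mathcal N_i(1)|\to\infty$ uniformly over movers. By (8), Lemma 4(c) and $L\le2$, all movers are central at time $2$.

Since $\lambda(c)=e^{o(d)}$, w.h.p. there are at most $e^{o(d)}$ edges. On the sphere, each midpoint trusts exactly a cap of level $b+o(1)$. By Lemma 4(a), only $o(n)$ agents are active at time $2$.

At that time, a mover $i$ trusts each idle agent $j$ with $\langle\xi^i(2),x_j\rangle\ge-0.05$, because $1+\theta^2+0.1<16/13$. By Lemma 4(a), it therefore trusts $n-o(n)$ agents who still hold their initial opinions. The mean of all initial opinions has expected squared norm $1/n$. Consequently $\|\xi^i(3)\|=o(1)$ for all movers.

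At time $3$, the movers are thus central and trusted by everybody. Lemma 5 applies with $T=3$. This proves the first assertion of (A).

#### The Probability of Consensus

Almost surely, a frozen system is not in consensus. It therefore remains to show that $\mathbb P(\text{no edge})=e^{-\lambda}+o(1)$ as $n\to\infty$.

For $\lambda\ge n^{1/3}$, this follows from Chebyshev's inequality. For smaller $\lambda$, use the Chen–Stein bound [19, Theorem 1]. Each edge indicator is independent of the family of indicators of disjoint pairs. The error is therefore at most the sum of $\pi^2$ over ordered intersecting pairs, plus the sum of the joint edge probabilities over distinct such pairs. By pairwise independence, this is $O(n^3\pi^2)=O(\lambda^2/n)=o(1)$. ∎

## V. Conclusions and Open Problems

For Euclidean confidence and uniform opinions on a high-dimensional sphere, one trusting pair brings the whole group to consensus as long as $n=o(n_*)$. On the cube, passing to an $\ell_p$ distance with $p<1$ leaves this effect in place when $d\ge C_p\ln n$, whereas the cross removes it. The choice of confidence set thus matters in high dimensions, as [2] suggested, but non-convexity alone is not what makes the difference.

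**Larger groups.** For $n/n_*\to\infty$, a bounded expected number of edges no longer produces consensus. Where is the threshold in this range?

**The threshold for the cross.** Theorem 3 excludes a cascade, with high probability, when $\lambda=o(\sqrt n)$. How many edges are needed for consensus?

**Other distances.** On the cube, Theorem 2 places the transition between two exponential functions of $d$. Its exact location as a function of $p$ is open, and the case $p=\infty$ is not covered.
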